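# Identification and root-N estimation of overlapping regression clusters with unknown spherical errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Points are drawn from finitely many hyperplanes in $\mathbb R^p$, $p\ge2$, and observed with additive errors. Each cluster has its own unknown distribution along its hyperplane and its own unknown spherical error distribution. We show that the distribution of the observations determines the joint distribution of the error-free point $X$ and the error, provided that $E\exp(\|X\|^\lambda)<\infty$ for some $\lambda>2$. No separation of the clusters and no moments of the errors are needed. The result extends to algebraic hypersurfaces whose leading forms are not divisible by $\|x\|^2$, which excludes circles and spheres.

Suppose in addition that a tail bound of this kind is known, that the error-free points determine the hypersurfaces, and that the ratios of the characteristic functions of the errors are smooth on some interval of radii. Then a suitably tuned least squares fit to the objective function of a redescending M-estimator finds the number of clusters. It estimates the hypersurfaces with an error of order $N^{-1/2}+\epsilon$ when a small fraction $\epsilon$ of the $N$ observations is arbitrary. The constant depends on the true mixture, and the underlying inequality fails for $\lambda=2$.

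**Keywords:** Regression cluster, orthogonal regression, M-estimation, nonparametric mixture, identifiability, blind deconvolution, line identification in images.

**AMS Subject classification:** 62H30, 62G05, 62G35, 62J05, 62H35

## 1 Introduction

Many data sets consist of several groups, each scattered around a line, a plane or another geometric primitive. The groups may cross or overlap, and their number is usually unknown. Morgenthaler (1990) suggested finding them through the local maxima of a redescending M-estimator. Müller and Garlipp (2005) developed this idea for location, vertical regression and orthogonal regression, and applied it to edges in images. They proved that the local maxima converge to those of a limit function.

The maxima of the limit function are in general not the primitives that generated the data. Overlap displaces them, and Müller and Garlipp exhibit a maximum that belongs to no cluster. Since the component distributions are unknown, they take the maxima as the definition of the true clusters. This leaves open whether the generating primitives can be recovered at all when nothing is known about the separation, the distribution of the points along the primitives, or the form of the errors. We answer this question for orthogonal regression with light-tailed error-free points, and we allow a different error distribution in every cluster.

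For a single hyperplane with spherical errors, orthogonal M-estimation goes back to Zamar (1989). For several hyperplanes or curved primitives, the available consistent methods correct polynomial moments for the effect of the errors. Markovsky et al. (2004) treat an ellipsoid, Usevich and Markovsky (2016) an algebraic hypersurface, and Shklyar (2016) two lines. González-Sanz et al. (2025) obtain the rate $N^{-1/2}$ for the equations of general algebraic sets under normal errors with known covariance. Sleem et al. (2026) estimate error parameters together with the surface. These methods use one error distribution, specified up to finitely many parameters.

A second line of work assumes one unknown error distribution with independent blocks of coordinates. Gassiat et al. (2022) prove identifiability in that model under a tail condition like ours. Capitao-Miniconi and Gassiat (2023) estimate the radius of one sphere at an almost parametric rate, and Capitao-Miniconi et al. (2023) obtain logarithmic rates for general supports. A nondegenerate spherical distribution has independent blocks only if it is normal. We know of no published identifiability or rate result for several hyperplanes with nonparametric spherical errors, even when all clusters share the error distribution.

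The proofs rest on one observation. The Fourier transform of a measure on an algebraic hypersurface solves a partial differential equation. Far out on a complexified sphere, this equation forces the transform to behave like a polynomial in the squared radius. It follows that every linear relation between such transforms with radial coefficients comes from relations with polynomial coefficients, and these are easy to analyse.

Several other ingredients are borrowed. Describing a union of hyperplanes by a product of polynomials is the device of Vidal et al. (2005). Choosing the simplest model compatible with the data follows Donoho (1988) and Davies (1995), and the robustness of minimum distance fits is studied by Donoho and Liu (1988). Inverse inequalities for parametric mixtures are proved by compactness in Chen (1995). The algebraic tools come from the theory of modules over rings of differential operators.

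Section 2 introduces the model for hyperplanes and shows why no fixed estimating equation can solve the problem. Section 3 defines general primitives and the estimator. The main results are stated in Section 4 and applied to blurred images in Section 5. The appendix contains the proofs.

## 2 Clustering by orthogonal regression

Let $p\ge2$. A probability measure on $\mathbb R^p$ is *spherical* if it is invariant under all orthogonal maps. An observation $Z$ belongs to cluster $l\in\{1,\dots,L\}$ with probability $\gamma_l>0$. In that case $Z=X+E$ with independent $X$ and $E$, where $X$ has a distribution $G_l$ on the hyperplane $a_l^\top x=b_l$ and $E$ has a spherical distribution $\nu_l$. With $\mu_l=\gamma_lG_l$, the distribution of $Z$ is

$$\sum_{l=1}^L\mu_l*\nu_l. \tag{1}$$

All quantities in (1) are unknown. Müller and Garlipp (2005, Section 4) consider the case $\nu_1=\dots=\nu_L$.

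Let the score function $\rho$ be a square integrable probability density on $\mathbb R$ whose Fourier transform has at most isolated zeros. Normal densities and bounded kernels with compact support qualify. The scale is fixed and absorbed into $\rho$. The objective function of the orthogonal M-estimator is

$$H_N(a,b)=\frac1N\sum_{n=1}^N\rho(a^\top Z_n-b),\qquad (a,b)\in S\times\mathbb R,$$

where $S$ is the unit sphere.

One might hope to remove the bias of its local maxima by a better score function, perhaps depending on all lines at once. Already for two lines this is impossible.

**Proposition 1** *Let two lines in $\mathbb R^2$ meet at an angle that is an irrational multiple of $\pi$. Let $\Psi$ be bounded and measurable. Suppose that $\Psi(X+E)$ has mean zero for every bounded $X$ on the two lines and every independent $E\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Then $\Psi=0$ almost everywhere.*

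If $\rho$ has a bounded derivative, the choice $\Psi(z)=\rho'(a_1^\top z-b_1)$ shows that a true line cannot always be a stationary point of the expectation of $H_N$. We therefore keep $H_N$ but fit the whole function. The fit is measured by the norm $\|\cdot\|$ of $L^2(S\times\mathbb R)$, where $S$ carries the uniform probability measure.

## 3 Clustering around algebraic primitives

For a nonzero real polynomial $P$ on $\mathbb R^p$, let $P^\circ$ be its homogeneous part of highest degree. We call $P$ *non-circular* if $P^\circ$ is not divisible by $x^\top x$. Since $x^\top x$ is irreducible over $\mathbb R$, products of non-circular polynomials are non-circular. Hyperplanes, ellipses other than circles, parabolas, hyperbolas and cylinders all have non-circular equations.

Polynomials are given the Euclidean inner product of their coefficients. Let $\Theta$ be a compact set of non-circular polynomials of bounded degree and norm one, whose nonconstant members are irreducible over $\mathbb R$. The zero sets of these members are the admissible primitives. For the model of Section 2 we take

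$$\Theta=\{a^\top x-b;\ \|a\|^2+b^2=1\},$$

which contains an equation of every hyperplane.

A finite measure $\mu$ is *light-tailed* if $\int\exp(\|x\|^\lambda)\,\mu(dx)<\infty$ for some $\lambda>2$. For estimation we fix $\lambda>2$ and $K<\infty$. A *configuration* $\xi=(\theta_l,\mu_l,\nu_l)_{l\le L}$ consists of nonconstant $\theta_l\in\Theta$, nonzero measures $\mu_l$ on $\{\theta_l=0\}$ and spherical distributions $\nu_l$, such that $\mu=\sum_l\mu_l$ is a probability measure and

$$\int\exp(\|x\|^\lambda)\,\mu(dx)\le K. \tag{2}$$

If the error-free points lie in a known bounded window, then (2) holds with known constants. The *degree* of $\xi$ is $d=\sum_l\deg\theta_l$, which equals $L$ for hyperplanes. We write $Q_\xi$ for the distribution (1) and set

$$h_\xi(a,b)=\int\rho(a^\top z-b)\,Q_\xi(dz).$$

The estimator depends on a tolerance $\eta>0$. Let $\hat d$ be the smallest degree of a configuration $\xi'$ with $\|H_N-h_{\xi'}\|\le\eta$. Among the configurations of degree $\hat d$ with this property, let $\hat\xi$ be any one that minimizes $\|H_N-h_{\xi'}\|$ up to $1/N$. Its number of clusters is $\hat L$ and its polynomials are $\hat\theta_l$. If no configuration meets the tolerance, $\hat\xi$ is arbitrary.

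## 4 Identifiability and consistency of the clusters

The first result needs no assumption on the errors except spherical symmetry.

**Theorem 1** *Let $\mu_1,\dots,\mu_L,\mu'_1,\dots,\mu'_{L'}$ be light-tailed measures, each concentrated on the zero set of a non-circular polynomial. Let all $\nu_l,\nu'_l$ be spherical. Then*

$$\sum_{l=1}^{L}\mu_l*\nu_l=\sum_{l=1}^{L'}\mu'_l*\nu'_l\quad\text{implies}\quad\sum_{l=1}^{L}\mu_l\otimes\nu_l=\sum_{l=1}^{L'}\mu'_l\otimes\nu'_l .$$

Thus the distribution of $X+E$ determines the distribution of the pair $(X,E)$. Points and proper affine subspaces lie in hyperplanes, so location clusters and clusters of different dimensions are included.

Now fix a true configuration $\xi$ of degree $d$ and put $P=\theta_1\cdots\theta_L$. We use the notation

$$s=s(t)=\tfrac12t^\top t,\qquad u_l(t)=\hat\mu_l(t)=\int e^{it^\top x}\mu_l(dx),\qquad \hat\nu_l(t)=\psi_l(s),$$

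where a hat on a measure or on $\rho$ denotes the Fourier transform. The rate of convergence requires two conditions.

[1] Every polynomial of degree at most $d$ that vanishes $\mu$-almost everywhere on $\{\nabla P\ne0\}$ is a constant multiple of $P$.

[2] On some open interval $I_0\subset(0,\infty)$, no $\psi_l$ vanishes and all ratios $\psi_l/\psi_1$ are infinitely differentiable.

Condition [1] says that the error-free points determine the primitives. It holds for distinct hyperplanes if the support of each $G_l$ contains a relatively open part of its hyperplane. For lines in the plane, it suffices that each line has $L+1$ support points off the other lines. Discrete designs are therefore allowed.

Condition [2] holds for every common error distribution. It also holds if each $\nu_l$ either has all moments or is a scale mixture of normal distributions, such as a Student or Cauchy distribution.

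The main theorem bounds the error in the primitives by the error in the objective function.

**Theorem 2** *Under [1] and [2] there is a constant $C$, depending on $\xi,\Theta,\lambda,K$ and $\rho$, with the following property. Every configuration $\xi'$ of degree at most $d$ with $\|h_{\xi'}-h_\xi\|\le1/C$ has exactly $L$ clusters. After renumbering and changes of sign, its polynomials satisfy $\deg\theta'_l=\deg\theta_l$ and*

$$\max_l\|\theta'_l-\theta_l\|\le C\,\|h_{\xi'}-h_\xi\|. \tag{3}$$

The competing configuration $\xi'$ need not satisfy [1] or [2].

**Theorem 3** *Let $Z_1,\dots,Z_N$ be independent with distribution $Q_\xi$, and let at most $\epsilon N$ of them then be replaced arbitrarily. For $0<\alpha<1$ put*

$$r_N=\|\rho\|_2\left(\frac{1+\sqrt{\log(1/\alpha)}}{\sqrt N}+\sqrt2\,\epsilon\right),$$

*and suppose $\eta\ge r_N$. On an event of probability at least $1-\alpha$ the following holds.*

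*a) $\hat d\le d$.*

*b) If [1] and [2] hold and $\eta\le1/(2C)$, then $\hat L=L$ and, after renumbering and changes of sign,*

$$\max_l\|\hat\theta_l-\theta_l\|\le C\,(2r_N+1/N).$$

*In particular, under [1] and [2], if $\epsilon=0$, $\eta\to0$ and $\sqrt N\eta\to\infty$, then $\hat L=L$ with probability tending to one and the error is $O_P(N^{-1/2})$.*

For hyperplanes, part a) controls the probability of reporting too many clusters at every sample size. The rate in part b) is the one obtained for a single line with known normal errors. The theorem concerns statistical accuracy only: the proof gives no explicit value of $C$, and we do not claim a fast algorithm for $\hat\xi$.

Neither of the two structural restrictions can be dropped.

**Proposition 2** *a) Theorem 1 is false if spheres are admitted as primitives.*

*b) Theorem 2 is false for $\lambda=2$ and $K=3$, already for two lines with normal errors.*

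The proofs use four lemmas. Put $D=-i\nabla_t$, so that $F(D)\hat\mu=\widehat{F\mu}$ for every polynomial $F$. In particular $\theta_l(D)u_l=0$. Let $\mathcal W$ be the ring of differential operators in $t$ with complex polynomial coefficients. By Young's inequality, the Fourier transform of a light-tailed measure is an entire function of order less than two. This class of functions is stable under $\mathcal W$.

In Lemmas 1 and 3, $t_0\in\mathbb R^p\setminus\{0\}$ and $s_0=s(t_0)$, and functions are identified with their Taylor series at $t_0$ or $s_0$.

**Lemma 1** *Let $R$ be non-circular, and let $v_1,\dots,v_k$ be formal power series at $t_0$ with $R(D)v_m=0$. Suppose that*

$$\sum_{m=1}^kw_m(s)\,v_m=0,$$

*where the series $w_m\in\mathbb C[[s-s_0]]$ are linearly independent over $\mathbb C[s]$. Then $\sum_m\mathcal Wv_m$ contains no nonzero entire function of order less than two.*

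No convergence or growth is assumed for the $v_m$. This is what allows the lemma to be applied to limits of normalized perturbations of the $\mu_l$.

**Lemma 2** *Let $\pi_1,\dots,\pi_k$ be linearly independent light-tailed measures on the zero set of a non-circular polynomial. Then $\hat\pi_1,\dots,\hat\pi_k$ are linearly independent on the sphere $\{t\in\mathbb R^p;\ s(t)=s_0\}$ for all $s_0$ outside a discrete subset of $(0,\infty)$.*

**Lemma 3** *Assume [1]. Let $T_l$ be real polynomials with $\deg T_l\le\deg\theta_l$ and $T_l\perp\theta_l$. Let $\psi_l\neq0$ and $\chi_l$ be any formal series at $s_0$, and let $y_l$ be formal series at $t_0$, such that*

$$\sum_l\psi_l(s)\,y_l=-\sum_l\chi_l(s)\,u_l,\qquad\theta_l(D)y_l=-T_l(D)u_l\quad(l=1,\dots,L). \tag{4}$$

*Then $T_l=0$ and $\chi_l=c_l\psi_l$ with constants $c_l$, for all $l$.*

**Lemma 4** *Assume [1]. Let $\xi_n$ be configurations of degree at most $d$ with $\|h_{\xi_n}-h_\xi\|\to0$. Along a subsequence, after renumbering and changes of sign, $\xi_n$ has $L$ clusters, $\deg\theta_{nl}=\deg\theta_l$ and $\theta_{nl}\to\theta_l$. Moreover, $\nu_{nl}\to\nu_l$ and $\mu_{nl}\to\mu'_l$ weakly, where $(\theta_l,\mu'_l,\nu_l)_{l\le L}$ is a configuration with distribution $Q_\xi$ and $\sum_l\mu'_l=\mu$.*

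If $\mu$ gives no mass to the intersections of the primitives, then necessarily $\mu'_l=\mu_l$. In that case, under the assumptions of the last sentence of Theorem 3, the estimator is also consistent for the cluster sizes $\gamma_l$ and, in the weak topology, for all $G_l$ and $\nu_l$.

## 5 Application to line identification in blurred images

Theorem 2 is deterministic, so it also applies to data that are not independent points. Consider an image of thin lines or curves, each blurred by its own isotropic point spread function. This occurs, for example, when objects at different distances are out of focus by different amounts. If the total intensity is normalized to one, the blurred image is a measure $Q_\xi$.

Suppose that $Q_\xi$ is concentrated on $[0,1]^2$. Then the $\nu_l$ have bounded support, so [2] holds. By symmetry of the $\nu_l$ and convexity of the square, $\mu$ is concentrated on the square too, so (2) holds with $\lambda=4$ and $K=e^4$.

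Divide the square into $N$ equal square pixels $\Pi_j$ with centers $x_j$. We observe $Y_j=NQ_\xi(\Pi_j)+\varepsilon_j$, where the $\varepsilon_j$ are centered and uncorrelated with variances at most $\sigma^2$. Define $\hat\xi$ as before, using

$$H_N(a,b)=\frac1N\sum_{j=1}^NY_j\,\rho(a^\top x_j-b).$$

**Corollary 1** *Assume [1], and let $\rho$ be absolutely continuous with $\rho'\in L^2$. If $\eta\to0$ and $\sqrt N\eta\to\infty$, then $\hat L=L$ with probability tending to one, and the primitives are estimated with error $O_P(N^{-1/2})$.*

For example, the lines carrying the sides of a polygonal outline are recovered to the order of one pixel width. The blur may be comparable in width to the polygon, and it may differ from line to line.

## 6 Appendix: Proofs

We first record an identity in $\mathcal W$. Let $F$ be a real polynomial on $\mathbb R^p$, let $f(s)=f_ks^k+\dots+f_0$, and let $j\ge0$. Then

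$$F(D)^{2k+j}\circ f(s)=c_{kj}\,f_k\,\big(\|\nabla F\|^{2k}F^j\big)(D)+B\circ F(D)^{j+1} \tag{5}$$

for some $B\in\mathcal W$, where $c_{kj}=(-\frac12)^k(2k+j)!/j!\ne0$. Indeed, under the Fourier transform $D$ corresponds to $x$ and $s$ to $-\Delta/2$. By Leibniz' rule,

$$f(-\Delta/2)(F^{2k+j}\varphi)=c_{kj}f_k\|\nabla F\|^{2k}F^j\varphi+F^{j+1}B'\varphi$$

with a differential operator $B'$ having polynomial coefficients. Transposition gives (5). In particular, the left side of (5) belongs to $\mathcal WF(D)^j$.

We also use that a finitely generated $\mathbb C[s]$-submodule of $\mathbb C[[s-s_0]]$ is torsion free and therefore has a basis.

Finally, put $V_l=\{\theta_l=0,\ \nabla P\ne0\}$. This set meets none of the other primitives, so $\mu=\mu_l$ on it. Under [1] we have $\mu_l(V_l)>0$, since otherwise $P/\theta_l$ would violate [1]. Hence the $\mu_l$ are linearly independent.

**Proof of Proposition 1.** Let $U(\cdot,r)$ be the convolution of $\Psi$ with the $\mathcal N(0,2rI)$ density. It is analytic in $x$, satisfies $\partial_rU=\Delta U$, and vanishes on both lines for all $r>0$. In coordinates in which one line is $x_2=0$, we get $\partial_2^{2k}U=(\partial_r-\partial_1^2)^kU=0$ on that line. So $U$ is odd under the reflection in either line.

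The product of the two reflections is an irrational rotation about the crossing point, and it leaves $U$ invariant. Thus $U$ is both radial and odd, so $U=0$. Letting $r\to0$ gives $\Psi=0$ almost everywhere. (This reflection argument is classical for spherical means; see Agranovsky and Quinto 1996.) □

**Proof of Proposition 2.** a) Let $U_r$ be the uniform distribution on the sphere of radius $r$ about the origin. For any spherical $\nu$ we have $U_1*(U_2*\nu)=U_2*(U_1*\nu)$, and both bracketed distributions are spherical.

b) Let $g$ be bounded on $[-1,1]$, zero elsewhere, with $\int g=0$. For small $b$ define $\xi_b$ by two clusters of weight $1/2$. The first lies on $x_2=b$, with $x_1\sim\mathcal N(0,\frac14)$ and errors $\mathcal N(0,\frac14I)$. The second lies on $x_1=0$, where $x_2$ has density $(1+bg)/2$ on $[-1,1]$, and has errors $\mathcal N(0,\frac12I)$. Then (2) holds with $\lambda=2$, $K=3$. The configuration $\xi_0$ does not depend on $g$ and satisfies [1] and [2].

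In both clusters the first coordinate of $Z$ is $\mathcal N(0,\frac12)$ and independent of the second. Writing $\varphi_v$ for the $\mathcal N(0,v)$ density, we obtain

$$\|h_{\xi_b}-h_{\xi_0}\|\le\|\rho\|_2\|Q_{\xi_b}-Q_{\xi_0}\|_1=\|\rho\|_2\,|b|\,\big\|\tfrac14g*\varphi_{1/2}-\tfrac12\varphi'_{1/4}\big\|_1+O(b^2).$$

Suppose a bounded function $f$ annihilates all $g*\varphi_{1/2}$. Then the analytic function $f*\varphi_{1/2}$ is constant on $[-1,1]$, so $f$ is constant and annihilates $\varphi'_{1/4}$. By the Hahn–Banach theorem, the last $L^1$ norm can therefore be made arbitrarily small. Since the first line moves by $|b|$, no constant satisfies (3). □

**Proof of Lemma 1.** We may assume $r=\deg R\ge1$. Let $g\in\sum_m\mathcal Wv_m$ be entire of order less than two. Choose an integer $q\ge1$ such that the order is less than $1+\kappa$, where $\kappa=1-1/q$.

*1. Coordinates.* The complex zeros of $x^\top x$ are the real multiples of the vectors $e_1-ie_2$ with real orthonormal $e_1,e_2$. Since $x^\top x$ is square free and does not divide $R^\circ$, the Nullstellensatz shows that $R^\circ$ is nonzero at one such vector. After an orthogonal change of coordinates we thus have $R^\circ(\bar e)\ne0$, where $e=(1,i,0,\dots,0)^\top$. By a further small rotation, the function $z=t_1+it_2$ is nonzero at $t_0$.

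On $\{z\ne0\}$ we use the coordinates $\sigma=s-s_0$ and $\tau=(z,t_3,\dots,t_p)$. With $t'=(0,0,t_3,\dots,t_p)^\top$, the inverse map is

$$t=\omega(\tau)+\frac{s_0+\sigma}{z}\,e,\qquad\omega(\tau)=\frac z2\,\bar e+t'-\frac{t'^\top t'}{2z}\,e .$$

The rational function $R^\circ(\omega(\tau))$ is nonzero and homogeneous of degree $r$. By the chain rule, $\partial/\partial t_j$ equals $t_j\partial_\sigma$ plus a constant combination of the derivatives in $\tau$.

Expand $v_m=\sum_jv_{mj}(\tau)\sigma^j$. We regard the $v_{mj}$ as elements of the fraction field of the formal power series at $\tau(t_0)$. The ring $\mathcal R$ of differential operators in $\tau$ with rational coefficients acts on this field.

*2. A Noetherian ring.* The degree of a rational function is the degree of its numerator minus that of its denominator. Give $\sum_\beta a_\beta\partial_\tau^\beta\in\mathcal R$ the weight $\max_\beta(\deg a_\beta+\kappa|\beta|)$. Weights are multiples of $1/q$ and are subadditive under composition. Let $\mathcal R_0$ be the ring of operators of weight at most zero, and let $\mathfrak m$ be its ideal of operators of negative weight. Then $\mathfrak m^q\subset z^{-1}\mathcal R_0$.

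The rational functions of degree at most zero form a discrete valuation ring $\mathcal O$. Filter $\mathcal R_0$ by the order of the operators. The graded ring is commutative and is generated over $\mathcal O$ by the symbols of $z^{-\lceil\kappa|\beta|\rceil}\partial_\tau^\beta$, $|\beta|\le q$. It is therefore Noetherian, and so $\mathcal R_0$ is left Noetherian.

*3. Use of the two equations.* Let $\mathcal M$ be the $\mathcal R_0$-module generated by the $v_{mj}$ with $j<r$. Each $D_j$ equals $-i\omega_j(\tau)\partial_\sigma$ plus terms of weight at most $\kappa<1$. After division by $(-i)^rR^\circ(\omega(\tau))$, the equation $R(D)v_m=0$ therefore reads

$$\partial_\sigma^rv_m=\sum_{a=0}^r\sum_{b=0}^r\sigma^a\partial_\sigma^bB_{ab}\,v_m,$$

where $B_{ab}\in\mathfrak m$ has order at most $r-b$.

For $j\ge r$, compare the coefficients of $\sigma^{j-r}$. The right side involves only $v_{m0},\dots,v_{mj}$, and $v_{mj}$ occurs only through $B_{0r}$. This is a function of negative degree, so $1-B_{0r}$ is a unit of $\mathcal O$. Induction gives $v_{mj}\in\mathfrak m\mathcal M$ for all $j\ge r$.

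Modulo $\mathfrak m\mathcal M$, the relation $\sum_mw_mv_m=0$ becomes

$$\sum_m\sum_{j<r}\sigma^jw_m\cdot v_{mj}\equiv0 .$$

This is an identity of power series in $\sigma$ with coefficients in the vector space $\mathcal M/\mathfrak m\mathcal M$. The scalar series $\sigma^jw_m$ are linearly independent over $\mathbb C$, so all generators of $\mathcal M$ lie in $\mathfrak m\mathcal M$. Hence $\mathcal M=\mathfrak m^q\mathcal M\subset z^{-1}\mathcal M$. Thus $\mathcal M$ is stable under multiplication by $z$, and therefore under all of $\mathcal R$.

Let $F\in\mathcal M$. The chain $\mathcal R_0F\subset\mathcal R_0zF\subset\mathcal R_0z^2F\subset\cdots$ lies in the Noetherian module $\mathcal M$. So $z^{n+1}F=Az^nF$ for some $n$ and some $A\in\mathcal R_0$. With $B=z^{-n-1}Az^n$ we obtain

$$F=BF,\qquad B\text{ of weight at most }-1. \tag{6}$$

*4. Growth.* Fix a multi-index $\gamma$ and put $F(\tau)=(\partial^\gamma g)(\omega(\tau)+s_0e/z)$. This is the coefficient of $\sigma^0$ in an element of $\sum_m\mathcal Wv_m$, so $F\in\mathcal R\mathcal M=\mathcal M$. Since $F$ is holomorphic on the connected set $\{z\ne0\}$, the identity (6) holds throughout this set, away from the poles of $B$.

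Choose $\tau_*$ at which $z$ and the leading forms of all denominators in $B$ are nonzero. For a small fixed $c>0$ and complex $\zeta$ of large modulus, consider the ball $\|\tau-\zeta\tau_*\|\le c|\zeta|$. There $|F|\le\exp(C_1|\zeta|^{1+\kappa})$, and the coefficient of $\partial_\tau^\beta$ in $B$ is $O(|\zeta|^{-1-\kappa|\beta|})$. Cauchy's inequalities and (6) give

$$|F(\tau)|\le\frac{C_2}{|\zeta|}\ \sup_{\|\tau'-\tau\|\le|\zeta|^{-\kappa}}|F(\tau')|$$

as long as the small ball lies in the large one. Iteration yields

$$|F(\zeta\tau_*)|\le(C_2/|\zeta|)^{\lfloor c|\zeta|^{1+\kappa}\rfloor}\exp(C_1|\zeta|^{1+\kappa}).$$

So $\zeta\mapsto F(\zeta\tau_*)$ is holomorphic on $\mathbb C\setminus\{0\}$ and decays faster than every power at infinity. All its Laurent coefficients therefore vanish. The admissible $\tau_*$ are dense, hence $F=0$. In particular $\partial^\gamma g(t_0)=0$ for every $\gamma$, and so $g=0$. □

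**Proof of Lemma 2.** The Gram matrix of the $\hat\pi_j$ on the sphere $s(t)=s$ is analytic in $s>0$. It suffices to show that its determinant is not identically zero. Otherwise, near a point of maximal rank, the matrix has an analytic null vector $\chi(s)\ne0$, and $\sum_j\chi_j(s)\hat\pi_j=0$ on a shell.

Expand at a point $t_0$ of this shell. Write $\chi_j=\sum_mf_{mj}w_m$, where the $w_m$ are a basis of the $\mathbb C[s]$-module generated by the $\chi_j$. The functions $v_m=\sum_jf_{mj}(s)\hat\pi_j$ satisfy $\sum_mw_mv_m=0$. By (5) they are annihilated by $R(D)$, where $R$ is a power of the given non-circular polynomial. They are entire of order less than two, so Lemma 1 gives $v_m=0$.

Take $m$ for which some $f_{mj}$ is nonzero, and expand these polynomials in powers of $1+s$. This gives $\sum_{a=0}^n(1+s)^a\hat\varpi_a=0$, where the $\varpi_a$ are complex combinations of the $\pi_j$ and $\varpi_n\ne0$. Thus

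$$\hat\varpi_n=-\sum_{a<n}(1+s)^{a-n}\hat\varpi_a .$$

Now $(1+s)^{-1}=\int_0^\infty e^{-v}e^{-vs}dv$ is the characteristic function of an absolutely continuous distribution. So $\varpi_n$ is absolutely continuous. It is also concentrated on a Lebesgue null set, which is a contradiction. □

**Proof of Theorem 1.** Select a basis $\pi_1,\dots,\pi_k$ of the span of all $\mu_l,\mu'_l$ from among these measures. They are concentrated on the zero set of one non-circular product. We can write

$$\sum_l\mu_l\otimes\nu_l-\sum_l\mu'_l\otimes\nu'_l=\sum_j\pi_j\otimes\tilde\nu_j$$

with orthogonally invariant signed measures $\tilde\nu_j$. The hypothesis says that $\sum_j\pi_j*\tilde\nu_j=0$. The Fourier transform of each $\tilde\nu_j$ is constant on spheres, and by Lemma 2 it vanishes for all radii outside a discrete set. By continuity $\tilde\nu_j=0$. □

**Proof of Lemma 3.** Choose a basis $w_1,\dots,w_k$ of the $\mathbb C[s]$-module generated by all $\psi_l$ and $\chi_l$, and write $\psi_l=\sum_mf_{ml}w_m$ and $\chi_l=\sum_mg_{ml}w_m$. Then

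$$v_m=\sum_l\big(f_{ml}(s)y_l+g_{ml}(s)u_l\big)$$

satisfies $\sum_mw_mv_m=0$. We have $\theta_l(D)u_l=0$ and $\theta_l(D)^2y_l=0$. By (5), the $l$th summand of $v_m$ is annihilated by a power of $\theta_l(D)$. So Lemma 1 applies with a power of $P$ as $R$.

Fix $l$, write $\theta,T,u,y$ without the index, and put $J=\|\nabla\theta\|^2P/\theta$. This polynomial has no zero on $V_l$. Write $v\equiv0$ if $J(D)^nv\in\sum_m\mathcal Wv_m$ for some $n$. This linear relation has the following properties.

- It is preserved by polynomials in $D$ and, by (5), by polynomials in $s$.
- A factor $\|\nabla\theta\|^2(D)$ can be cancelled.
- By Lemma 1, $F(D)u\equiv0$ implies $F=0$ $\mu_l$-almost everywhere on $V_l$. In particular $u\not\equiv0$.

The summands of $v_m$ from the other clusters are annihilated by a power of $J(D)$. Hence

$$f_{ml}(s)y+g_{ml}(s)u\equiv0\quad\text{for all }m. \tag{7}$$

In any relation $f(s)y+g(s)u\equiv0$ we have $\deg g\le\deg f$, with $\deg0=-\infty$. Otherwise we apply $\theta(D)^{2\deg g}$. By (5), this annihilates the first term and leaves $u\equiv0$, which is false. In particular, $g(s)u\equiv0$ implies $g=0$.

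Since $\psi_l\ne0$, some $f_{ml}$ has a degree $n\ge0$. Apply $\theta(D)^{2n+1}$ to the corresponding relation (7). By (5), the second term disappears and we get $\theta(D)y\equiv0$, that is, $T(D)u\equiv0$. So $TP/\theta$ vanishes $\mu$-almost everywhere on $\{\nabla P\ne0\}$. By [1], $T$ is a constant multiple of $\theta$, and $T\perp\theta$ gives $T=0$.

Now $\theta(D)y=0$. Applying $\theta(D)^{2n}$ to the same relation gives $y\equiv-c_lu$ for a constant $c_l$. Inserting this into (7) yields $g_{ml}=c_lf_{ml}$ for every $m$. Hence $\chi_l=c_l\psi_l$. □

**Proof of Lemma 4.** By Plancherel's theorem,

$$\|h_{\xi_n}-h_\xi\|^2=\frac1{2\pi}\int_S\int_{\mathbb R}|\hat\rho(r)|^2\,|\hat Q_{\xi_n}(ra)-\hat Q_\xi(ra)|^2\,dr\,da. \tag{8}$$

Along a subsequence the characteristic functions thus converge almost everywhere, so $Q_{\xi_n}\to Q_\xi$ weakly. We may assume that the number of clusters and the degrees of the $\theta_{nl}$ do not depend on $n$. By compactness of $\Theta$ and (2), we may also assume $\theta_{nl}\to\theta'_l\in\Theta$ and $\mu_{nl}\to\mu'_l$. Here $\mu'_l$ is concentrated on $\{\theta'_l=0\}$, and $\sum_l\mu'_l$ satisfies (2).

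Let $\Lambda=\{l;\ \mu'_l\ne0\}$. For $l\in\Lambda$, tightness of $Q_{\xi_n}$ and of $\mu_{nl}$ implies tightness of $\nu_{nl}$, so we may assume that $\nu_{nl}$ converges to a spherical $\nu'_l$. Then $\sum_{l\in\Lambda}\mu'_l*\nu'_l=Q_\xi$, and Theorem 1 gives

$$\sum_{l\in\Lambda}\mu'_l\otimes\nu'_l=\sum_l\mu_l\otimes\nu_l. \tag{9}$$

In particular $\sum_l\mu'_l=\mu$. By [1], $\prod_{l\in\Lambda}\theta'_l$ is a constant multiple of $P$ and so has degree $d$. Therefore $\Lambda$ contains all indices and no degree drops in the limit. The $\theta'_l$ are then irreducible, and unique factorization identifies them with the $\pm\theta_l$. Restricting (9) to $V_l\times\mathbb R^p$ gives $\nu'_l=\nu_l$. □

**Proof of Theorem 2.** Suppose that for every $n$ a configuration $\xi_n$ violates the assertion with $C=n$. Put $\Delta_n=\|h_{\xi_n}-h_\xi\|\le1/n$.

*1. Reduction.* Pass to the subsequence of Lemma 4. Replacing $\mu_l$ by $\mu'_l$ changes neither $Q_\xi$ nor the conditions, so we may assume $\mu_{nl}\to\mu_l$. By (2), $u_{nl}\to u_l$ locally uniformly with all derivatives. Also $\psi_{nl}\to\psi_l$ locally uniformly. The polynomials $T_{nl}=\theta_{nl}-\theta_l$ tend to zero, have degrees at most $\deg\theta_l$, and satisfy

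$$\max_l\|T_{nl}\|>n\Delta_n. \tag{10}$$

From now on we work on the shell $s(t)\in I_0$. We divide all $\psi_l$ and $\psi_{nl}$ by $\psi_1$, keeping their names, and put

$$e_n=\sum_l\psi_{nl}u_{nl}-\sum_l\psi_lu_l .$$

By [2], the new $\psi_l$ are smooth and have no zeros.

*2. Elimination of the distributions along the primitives.* Consider the ring of functions generated by $\mathbb Q(i)$, the coefficients of the $\theta_l$, the coordinates $t_j$ and all derivatives $\psi_l^{(j)}(s(t))$. It is countable and closed under differentiation. The boundary of the zero set of a continuous function is nowhere dense. By Baire's theorem and Lemma 2, we can therefore choose $t_0$ in the shell such that

- $t_0$ lies on none of these boundaries,
- $P^\circ(t_0)\ne0$ and $\hat\rho(\|t_0\|)\ne0$,
- the $u_l$ are linearly independent on the sphere through $t_0$.

Each function in the ring is then either zero near $t_0$ or nonzero at $t_0$. So the quotients of their germs form a field $\mathcal F$ of smooth germs, closed under differentiation, and evaluation at $t_0$ embeds $\mathcal F$ into $\mathbb C$.

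Let $\mathcal D$ be the ring of differential operators with coefficients in $\mathcal F$. Call $(A,B_1,\dots,B_L)\in\mathcal D^{L+1}$ an *eliminator* if

$$A\circ\psi_l=B_l\circ\theta_l(D)\quad\text{for all }l.$$

The operators $A$ that occur form the annihilator $\mathcal I$ of the element $(\psi_1,\dots,\psi_L)$ of the module $\bigoplus_l\mathcal D/\mathcal D\theta_l(D)$.

We use a standard fact about filtered rings whose graded ring is commutative and Noetherian (Hotta et al. 2008, Appendix D). The characteristic ideal of a finitely generated module, defined as the radical of the annihilator of its graded module, is independent of the good filtration and is contained in the characteristic ideal of every submodule.

For the filtration by order, the characteristic ideal of the direct sum contains $P^\circ$. So does that of its submodule $\mathcal D/\mathcal I$, which is the radical of the ideal of principal symbols of $\mathcal I$. Hence some $A^*\in\mathcal I$, of order $k\ge1$, has a power of $P^\circ$ as its principal symbol.

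Use polar coordinates $(s,a)$ with $a=t/\|t\|$. The coefficient of $\partial_s^k$ in $A^*$ is a power of $P^\circ(t)$. We divide the eliminator by this coefficient, so that it becomes one.

Choose a small box $U=I\times\Omega$ about $t_0$, with $\bar I\subset I_0$, on whose closure this eliminator is defined and $\hat\rho(\|t\|)\ne0$. By analyticity, the $u_l(s_0,\cdot)$ are linearly independent on every open part of $S$. Their Gram matrix, weighted by a cutoff function in $\Omega$, is thus invertible for $s$ near $s_0$. After shrinking $I$, we obtain smooth functions $\varphi_l$ on $\bar U$, with compact support in $a\in\Omega$, such that

$$\int_\Omega\varphi_l(s,a)\,u_{l'}(s,a)\,da=\begin{cases}1,&l=l',\\0,&l\ne l'.\end{cases} \tag{11}$$

By (8), $\|e_n\|_{L^2(U)}=O(\Delta_n)$.

*3. Normalized differences.* Write $\psi_{nl}=c_{nl}\psi_l+\chi_{nl}$ with $\chi_{nl}\perp\psi_l$ in $L^2(I)$. Then $c_{nl}\to1$ and

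$$\sum_l\chi_{nl}u_{nl}-e_n=\sum_l\psi_l\,(u_l-c_{nl}u_{nl}).$$

Since $\theta_l(D)u_l=0$ and $\theta_l(D)u_{nl}=-T_{nl}(D)u_{nl}$, every eliminator satisfies

$$A\Big(\sum_l\chi_{nl}u_{nl}-e_n\Big)=\sum_lc_{nl}B_lT_{nl}(D)u_{nl} \tag{12}$$

in the sense of distributions, on a neighborhood of $t_0$ that does not depend on $n$.

Put $\delta_n=\sum_l(\|T_{nl}\|+\|\chi_{nl}\|_{L^2(I)})$. By (10), $e_n/\delta_n\to0$ in $L^2(U)$. Along a subsequence $T_{nl}/\delta_n\to T_l$. Here $T_l\perp\theta_l$, because $\theta_{nl}$ and $\theta_l$ have norm one.

*4. Strong convergence.* Let $X_n=(\chi_{nl}/\delta_n)_{l\le L}$. Divide (12) for $A^*$ by $\delta_n$, multiply by each $\varphi_l$ and integrate over $\Omega$. Integrate by parts in $a$, and move the derivatives in $s$ to the left by Leibniz' rule. Using (11) and the uniform convergence of the $u_{nl}$, we obtain

$$\partial_s^k(X_n+r_{nk})+\sum_{j<k}\partial_s^j(M_jX_n+r_{nj})=b_n\quad\text{on }I. \tag{13}$$

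Here the $M_j$ are fixed smooth matrices and $r_{nj}\to0$ in $L^2(I)$. The $b_n$ converge uniformly to a smooth function $b$, which is zero if all $T_l$ are zero.

Integrate (13) $k$ times. This writes $X_n$ as the sum of a fixed compact operator applied to $X_n$, a convergent sequence, and a vector of polynomials of degree less than $k$. Since $X_n$ is bounded in $L^2(I)$, so are these polynomials. Hence a subsequence of $X_n$ converges strongly to some $\chi=(\chi_l)_{l\le L}$, and

$$\sum_l\big(\|T_l\|+\|\chi_l\|_{L^2(I)}\big)=1,\qquad\chi_l\perp\psi_l. \tag{14}$$

The limit solves the ordinary differential system

$$\partial_s^k\chi+\sum_{j<k}\partial_s^j(M_j\chi)=b \tag{15}$$

and is therefore smooth. Passing to the limit in (12) shows that, near $t_0$,

$$A\Big(\sum_l\chi_lu_l\Big)=\sum_lB_lT_l(D)u_l\quad\text{for every eliminator.} \tag{16}$$

*5. The contradiction.* We claim that (4) has a solution $y_1,\dots,y_L$ in formal power series at $t_0$. Taking all derivatives of (4) at $t_0$ gives countably many linear equations for the Taylor coefficients of the $y_l$, each with finitely many terms. Such a system is solvable if every linear dependence among its left sides also holds among its right sides.

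The coefficients of the system are the values at $t_0$ of elements of $\mathcal F$. Since evaluation is a field embedding, the complex dependences are spanned by the values of dependences over $\mathcal F$. Up to the sign of the $B_l$, these are exactly the eliminators. The right sides satisfy them by (16), which proves the claim.

Lemma 3 now gives $T_l=0$, and constants $c_l$ such that $\chi_l-c_l\psi_l$ vanishes to infinite order at $s_0$. In particular $b=0$. The vector $(c_l\psi_l)_{l\le L}$ also solves (15), because $A^*(\psi_lu_l)=0$. Uniqueness for (15) gives $\chi_l=c_l\psi_l$ on $I$. Since $\chi_l\perp\psi_l$, all $\chi_l$ vanish, contradicting (14). □

**Proof of Theorem 3.** The functions $(a,b)\mapsto\rho(a^\top z-b)$ are nonnegative and have norm $\|\rho\|_2$. Any two of them are thus at distance at most $\sqrt2\|\rho\|_2$. For the unmodified sample, $E\|H_N-h_\xi\|^2\le\|\rho\|_2^2/N$. By the bounded differences inequality (McDiarmid 1989), $\|H_N-h_\xi\|$ exceeds its mean by more than $x$ with probability at most $\exp(-Nx^2/\|\rho\|_2^2)$. The replacements change $H_N$ by at most $\sqrt2\epsilon\|\rho\|_2$. So $\|H_N-h_\xi\|\le r_N$ on an event of probability at least $1-\alpha$.

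Whenever $\|H_N-h_\xi\|\le\eta$, the true configuration meets the tolerance. Then $\hat d\le d$ and $\|h_{\hat\xi}-h_\xi\|\le2\eta$. If [1] and [2] hold and $2\eta\le1/C$, Theorem 2 gives $\hat L=L$ and $\hat d=d$. So $\xi$ takes part in the minimization that defines $\hat\xi$, and (3) yields

$$\max_l\|\hat\theta_l-\theta_l\|\le C\big(2\|H_N-h_\xi\|+1/N\big). \tag{17}$$

This proves all assertions. □

**Proof of Corollary 1.** Every point of a pixel is within $(2N)^{-1/2}$ of its center, and a shift by $x$ changes $\rho$ by at most $|x|\,\|\rho'\|_2$ in $L^2$. Adding variance and squared bias gives

$$E\|H_N-h_\xi\|^2\le\frac{\sigma^2\|\rho\|_2^2+\|\rho'\|_2^2/2}{N}.$$

The deterministic argument leading to (17) now applies. □
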